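# Sharp Data–Capacity Scaling Laws for Koopman Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accuracy of a data-driven Koopman model depends jointly on the number of samples $m$ and the latent dimension $n$. Abuduweili, Pang, Li, and Liu bounded the error on a class of observables by a projection term $n^{-\beta}$ plus a sampling term $\sqrt{\kappa_n\log n/m}$, where $\kappa_n$ is the leverage constant. This paper determines the exact worst-case order. Under the same assumptions and for the same estimator, the sampling term can be replaced by $n^{-2\beta^2/(1+2\beta)}\sqrt{\kappa_n/m}$, and an example shows that this order is attained. For nested observable spaces with $\kappa_n=O(n^p)$, the error rate improves from $(m/\log m)^{-\beta/(p+2\beta)}$ to $(m/\log m)^{-\beta/p}$ whenever $\beta\ne p/2$, and no estimator does better. This includes classes too rough to be recovered uniformly from point values. At the critical exponent $\beta=p/2$, the exact worst-case rate of the estimator over its stable range of dimensions is $m^{-1/2}\log m$.

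## I. Introduction

Koopman models replace nonlinear dynamics by linear dynamics on a space of observables, which makes linear prediction and control available. Extended Dynamic Mode Decomposition (EDMD) [2] fits such a model by least squares on a prescribed or learned dictionary. It converges as data and dictionary grow [3], and finite-data analyses give the Monte Carlo rate for a fixed dictionary [4], [5]. In practice, the dictionary size must be chosen for a given data budget.

Abuduweili et al. [1] address this choice. Let $\epsilon(n,m)$ be the worst error over a class $\mathcal V$ of observables, let $M$ bound the Koopman operator, and let $Cn^{-\beta}$ be the approximation rate. Their main theorem states that if $m\ge12\kappa_n\ell$, with $\ell=\log(2n/\delta)$, then with probability at least $1-2\delta$,

$$\epsilon(n,m)\le4M\Big(\sqrt{\frac{2\kappa_n\ell}{m}}+\frac{\kappa_n\ell}{m}\Big)+(1+M)Cn^{-\beta}.\tag{1}$$

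For $\kappa_n=O(n^p)$, balancing gives the rate $(m/\log m)^{-\beta/(p+2\beta)}$. They prove no lower bound.

Faster rates are known for finitely many observables. For one noise-free target, the least-squares error is proportional to the best approximation error [6]. Fassler et al. [7] apply least-squares theory to EDMD one observable at a time, and obtain super-polynomial rates under holomorphy. Such arguments handle a finite-dimensional $\mathcal V$, with constants that grow with its dimension, and we claim nothing new in that case. Uniform recovery of an infinite-dimensional class is harder. Krieg and Ullrich [8] achieve it for $\beta>1/2$, using weights and a sampling density tailored to the class. Without square-summable approximation errors, no general recovery result of that kind holds [9].

We treat arbitrary classes, every $\beta>0$, and unweighted EDMD with the given sampling distribution. Our contributions are:

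- **A sharp error bound under the assumptions of [1].** At fixed confidence, we reduce the sampling term of (1) by the factor $n^{2\beta^2/(1+2\beta)}\sqrt{\log n}$.
- **The best-approximation rate for nested dictionaries.** If $\beta\ne p/2$, on the order of $n^p\log n$ samples give error $O(n^{-\beta})$, whereas (1) requires $n^{p+2\beta}\log n$. For $\beta>p/2$ we adapt the dyadic argument of [8]. The range $\beta\le p/2$ needs a different argument, which uses that the Koopman operator is a composition.
- **Matching lower bounds.** For general dictionaries, and for nested dictionaries at $\beta=p/2$, we construct systems on which EDMD attains our bounds up to constants. The remaining rate is minimax optimal over all estimators.

For example, let $p=\beta=1$. The rate $(m/\log m)^{-1/3}$ of [1] becomes $m^{-2/3}(\log m)^{1/6}$ with no further assumption, and $m^{-1}\log m$ for nested spaces.

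## II. Preliminary: Koopman Operators and EDMD

Consider $s^+=f(s)$ on a probability space $(\mathcal S,\mu)$. Let $\mathcal H=L_2(\mu)$ be the space of real observables, with norm $\|\cdot\|$, and let $\mathcal K\psi=\psi\circ f$. Let $\mathcal V$ be a subset of the unit ball of $\mathcal H$. We write $|\cdot|$ for the Euclidean norm and use the spectral norm for matrices. The following assumptions are those of [1].

**Assumption 1 (Bounded Operator).** $\|\mathcal K\|\le M$. Since $\mathcal K1=1$, we have $M\ge1$.

**Assumption 2 (Independent Samples).** The data are $(s_i,f(s_i))$ for $i\le m$. The $s_i\sim\mu$ are independent, and the dictionaries do not depend on them.

**Assumption 3 (Dictionaries).** For each $n$, the space $\mathcal H_n$ is spanned by $n$ bounded functions that are linearly independent in $\mathcal H$.

**Assumption 4 (Approximation Rate).** There are $C\ge1$ and $\beta>0$ such that, for all $n$ and all $\psi\in\mathcal V$, both $\psi$ and $\mathcal K\psi$ lie within $Cn^{-\beta}$ of $\mathcal H_n$.

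Let $\mathcal P_n$ be the orthogonal projection onto $\mathcal H_n$, and let $\Phi_n$ be an orthonormal basis of $\mathcal H_n$, written as a vector. The **leverage constant** is $\kappa_n=\sup_s|\Phi_n(s)|^2\ge n$. Thus $\sup_s|g(s)|\le\sqrt{\kappa_n}\|g\|$ for $g\in\mathcal H_n$.

Put $\langle g,h\rangle_m=\frac1m\sum_ig(s_i)h(s_i)$, with seminorm $\|\cdot\|_m$, and $\mathbf G=\frac1m\sum_i\Phi_n(s_i)\Phi_n(s_i)^\top$. If $\mathbf G$ is invertible, the least-squares projection onto $\mathcal H_n$ is

$$\Pi g=\Phi_n^\top\mathbf G^{-1}\frac1m\sum_i\Phi_n(s_i)g(s_i).$$

The EDMD operator is $\mathcal K_{n,m}=\Pi\mathcal K|_{\mathcal H_n}$, and its error is

$$\epsilon(n,m)=\sup_{\psi\in\mathcal V}\|(\mathcal K_{n,m}\mathcal P_n-\mathcal K)\psi\|.$$

Fix $\delta\in(0,1)$. Throughout,

$$\ell=\log(2n/\delta),\qquad D=(1+M)C,\qquad\theta=\frac{2\beta}{1+2\beta}.$$

We call $(n,m)$ **admissible** if $m\ge12\kappa_n\ell$. For admissible pairs, the event

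$$\mathcal E=\Big\{\|\mathbf G-\mathbf I\|\le\min\big\{\tfrac12,\ 2\sqrt{\kappa_n\ell/m}\big\}\Big\}$$

has probability at least $1-\delta$. This is the stability estimate of [6], in the form given by [1, Eq. (20)].

## III. Error Analysis and Scaling Laws

The sampling term of (1) controls every unit vector of $\mathcal H_n$, although only $\mathcal P_n\mathcal V$ enters $\epsilon(n,m)$. We restrict it to that set, bound it for general and for nested dictionaries, and then derive the scaling laws.

### A. Residual Form of the Error Decomposition

Define the **residual operator** $\mathcal R=(\mathcal I-\mathcal P_n)\mathcal K\mathcal P_n$. Because $\Pi$ fixes $\mathcal H_n$,

$$\mathcal K_{n,m}\mathcal P_n-\mathcal K=\Pi\mathcal R-\mathcal P_n\mathcal K(\mathcal I-\mathcal P_n)-(\mathcal I-\mathcal P_n)\mathcal K.$$

Assumptions 1 and 4 therefore give

$$\epsilon(n,m)\le\epsilon_{\rm samp}+Dn^{-\beta},\qquad\epsilon_{\rm samp}:=\sup_{\psi\in\mathcal V}\|\Pi\mathcal R\psi\|.\tag{2}$$

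Writing $\mathcal R=(\mathcal I-\mathcal P_n)\mathcal K-(\mathcal I-\mathcal P_n)\mathcal K(\mathcal I-\mathcal P_n)$ shows that $\|\mathcal R\psi\|\le Dn^{-\beta}$ on $\mathcal V$. For every $g\in\mathcal H$, the function $\mathcal Rg=(\mathcal P_ng)\circ f-\mathcal P_n\mathcal K\mathcal P_ng$ is defined pointwise, and

$$\|\mathcal Rg\|\le M\|g\|,\qquad\sup_s|\mathcal Rg(s)|\le(1+M)\sqrt{\kappa_n}\,\|g\|.\tag{3}$$

Finally, let $Z(g)=\frac1m\sum_i\Phi_n(s_i)g(s_i)-\mathbb E[\Phi_ng]$. Since $\mathcal R\psi\perp\mathcal H_n$,

$$\|\Pi\mathcal R\psi\|\le2|Z(\mathcal R\psi)|\quad\text{on }\mathcal E.\tag{4}$$

### B. Concentration on Finite-Dimensional Blocks

We use two known inequalities.

**Lemma 1 (Matrix Concentration).** Let $X_1,\dots,X_m$ be i.i.d. symmetric $d\times d$ matrices.

(a) [10, Thm. 4] Suppose $\mathbb EX_1=0$, $\|X_1\|\le B$, $\|\mathbb EX_1^2\|\le v^2$, and $\operatorname{tr}\mathbb EX_1^2\le\tau$. For $t\ge3$,

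$$\mathbb P\Big(\lambda_{\max}\Big(\frac1m\sum_iX_i\Big)>\sqrt{\frac{2v^2t}m}+\frac{Bt}{3m}\Big)\le\frac\tau{v^2}e^{-t/2}.$$

(b) [11, Thm. 1.1] Suppose $0\preceq X_1\preceq b^2\mathbf I$ and $\|\mathbb EX_1\|\le\sigma^2$. For $t>0$,

$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge tb^2\Big)\le d\Big(\frac{em\sigma^2}{tb^2}\Big)^t.$$

Call a set $\mathcal B$ of functions a **$(d,\sigma,b)$-block** if there is a measurable $\xi:\mathcal S\to\mathbb R^{d'}$, with $d'\le d$ and $\sup_s|\xi(s)|\le b$, such that every $g\in\mathcal B$ satisfies

$$g=a^\top\xi\ \text{ for some }|a|\le1,\qquad\|g\|\le\sigma.$$

The parameter $d$ may be any positive real number. If $d<1$, the block contains only the zero function.

**Lemma 2 (Block Estimates).** Let $\mathcal B$ be a $(d,\sigma,b)$-block.

(a) $\mathbb E\sup_{\mathcal B}|Z(g)|^2\le2\kappa_nd\sigma^2/m$.

(b) If $v\ge\max\{b,\sigma\sqrt{\kappa_n}\}$ and $t\ge3$, then

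$$\sup_{\mathcal B}|Z(g)|\le v\Big(2\sqrt{\frac tm}+\frac{\sqrt{\kappa_n}\,t}m\Big)$$

except with probability at most $2\kappa_nd\sigma^2v^{-2}e^{-t/2}\le2de^{-t/2}$.

(c) If $t>0$ and $\lambda=m\sigma^2/b^2$, then $\sup_{\mathcal B}\|g\|_m\le b\sqrt{2t/m}$ except with probability at most $d(e\lambda/t)^t$.

*Proof.* Let $\mathbf Q=\mathbf I+\sigma^{-2}\mathbb E\xi\xi^\top$ and $\zeta=\mathbf Q^{-1/2}\xi$. Then $|\zeta|\le b$ and $\mathbb E\zeta\zeta^\top\preceq\sigma^2\mathbf I$. Each $g\in\mathcal B$ equals $(\mathbf Q^{1/2}a)^\top\zeta$, where $|\mathbf Q^{1/2}a|^2=|a|^2+\|g\|^2/\sigma^2\le2$. Lemma 1(b), applied to $\zeta\zeta^\top$, gives (c).

Next let $Y=\Phi_n\zeta^\top-\mathbb E\Phi_n\zeta^\top$. Then $\sup_{\mathcal B}|Z(g)|\le\sqrt2\,\|\frac1m\sum_iY(s_i)\|$, and

$$\|Y\|\le2b\sqrt{\kappa_n},\quad\mathbb EYY^\top\preceq b^2\mathbf I,\quad\mathbb EY^\top Y\preceq\kappa_n\sigma^2\mathbf I,\quad\mathbb E\|Y\|_F^2\le\kappa_nd\sigma^2.$$

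The Frobenius bound gives (a). Lemma 1(a), applied to $\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$ with $\tau=2\kappa_nd\sigma^2$, gives (b). ∎

### C. Sampling Error: How Much Does a Small Residual Help?

**Proposition 1 (General Dictionaries).** Let Assumptions 1–3 hold. Suppose that for every $k\ge1$ there is a subspace $\mathcal W_k\subset\mathcal H$ of dimension at most $k$ with $\operatorname{dist}(\psi,\mathcal W_k)\le Ck^{-\beta}$ on $\mathcal V$, where $C\ge1$. Let $\rho>0$ satisfy $\|\mathcal R\psi\|\le\rho$ on $\mathcal V$. For admissible $(n,m)$, with probability at least $1-2\delta$, the matrix $\mathbf G$ is invertible and

$$\epsilon_{\rm samp}\le c_\beta D^{1-\theta}\Big(\frac\rho{\sqrt\delta}\Big)^\theta\sqrt{\frac{\kappa_n}m},$$

where $c_\beta$ depends only on $\beta$.

*Proof.* We split each observable into pieces of increasing dimension that all have small residual. A second-moment bound controls the first piece, and Lemma 2(b) controls the others.

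*Step 1 (a decomposition that preserves the residual).* Put

$$x=(\delta D^2/\rho^2)^{1/(1+2\beta)},\qquad x_j=2^jx,\qquad a_j=C(x_j/2)^{-\beta}\quad(j\ge0).$$

Then

$$\rho\sqrt{x/\delta}=Dx^{-\beta}=D^{1-\theta}(\rho/\sqrt\delta)^\theta.\tag{5}$$

Let $\mathcal Q_j$ project orthogonally onto $\mathcal W_{\lfloor x_j\rfloor}$, with $\mathcal W_0=\{0\}$. We have $\|\psi-\mathcal Q_j\psi\|\le a_j$ on $\mathcal V$. This also holds when $x_j<1$, because then $a_j\ge1$.

The function $\mathcal Q_j\psi$ may have a large residual. We therefore replace it by the minimizer $\psi_j$ of the Tikhonov functional

$$g\mapsto\|g-\mathcal Q_j\psi\|^2/a_j^2+\|\mathcal Rg\|^2/\rho^2,\qquad g\in\mathcal H.$$

Explicitly, $\psi_j=(\mathcal I+a_j^2\rho^{-2}\mathcal R^*\mathcal R)^{-1}\mathcal Q_j\psi$. Hence $\psi_j$ lies in a space of dimension at most $x_j$ that does not depend on $\psi$. The functional is at most $2$ at $g=\psi$, so

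$$\|\psi_j-\psi\|\le(1+\sqrt2)a_j,\qquad\|\mathcal R\psi_j\|\le\sqrt2\rho.\tag{6}$$

By (3), $\mathcal R\psi_j\to\mathcal R\psi$ uniformly on $\mathcal S$. Thus

$$Z(\mathcal R\psi)=Z(\mathcal R\psi_0)+\sum_{j\ge0}Z\big(\mathcal R(\psi_{j+1}-\psi_j)\big).\tag{7}$$

*Step 2 (the first piece).* The functions $\mathcal R\psi_0$ form an $(x,\sqrt2\rho,b)$-block for some finite $b$. Lemma 2(a), Markov's inequality, and (5) give

$$\sup_{\mathcal V}|Z(\mathcal R\psi_0)|\le\sqrt8\,Dx^{-\beta}\sqrt{\kappa_n/m}$$

except with probability $\delta/2$.

*Step 3 (the increments).* By (6), $\psi_{j+1}-\psi_j$ has norm at most $5a_j$. It lies in a fixed space of dimension at most $3x_j$. Take an orthonormal basis $(u_i)$ of that space and set $\xi=5a_j(\mathcal Ru_i)_i$. By (3) and (6), the functions $\mathcal R(\psi_{j+1}-\psi_j)$ form a $(3x_j,\sigma_j,b_j)$-block with

$$\sigma_j=\min\{3\rho,5Ma_j\},\qquad b_j=5\cdot2^\beta Dx_j^{-\beta}\sqrt{\kappa_n}\ge\sigma_j\sqrt{\kappa_n}.$$

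Apply Lemma 2(b) with $v=b_j$ and $t_j=5+3(1+\beta)j$. The failure probability is at most

$$\frac{54}{25}\,\frac{\rho^2x_j^{1+2\beta}}{D^2}\,e^{-t_j/2}\le3\delta\,2^{(1+2\beta)j}e^{-t_j/2}\le\delta\,2^{-j-2}.$$

Outside this event, the $j$-th term of the series in (7) has norm at most $3t_jb_j/\sqrt m$, because $m\ge\kappa_n$.

*Step 4 (summation).* The failure probabilities in Steps 2 and 3 sum to at most $\delta$. The series $\sum_jt_j2^{-j\beta}$ converges to a constant depending only on $\beta$. Intersecting with $\mathcal E$ and using (4), (5), and (7) proves the claim. ∎

*Remark 1 (Learned features).* The spaces $\mathcal W_k$ only measure the size of $\mathcal V$ and need not be dictionaries. Proposition 1 therefore applies to a single encoder trained on separate data, with $\rho$ any bound on its residual.

### D. Nested Dictionaries: What Does a Common Basis Add?

Trigonometric, polynomial, and wavelet dictionaries grow by appending features. The next assumption describes this situation.

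**Assumption 5 (Nested Spaces).** For all $n$, $\mathcal H_n\subset\mathcal H_{n+1}$ and $\kappa_n\le c_0n^p$, where $p\ge1$.

In this subsection and in Theorem 1, $\lesssim$ hides constants that depend only on $M,C,\beta,c_0,p$.

**Proposition 2 (Nested Dictionaries).** Under Assumptions 1–5, for admissible $(n,m)$, with probability at least $1-2\delta$, the matrix $\mathbf G$ is invertible and

$$\epsilon_{\rm samp}\lesssim\begin{cases}n^{-\beta}\sqrt{n^p\ell/m},&\beta\ne p/2,\\ n^{-\beta}+\ell/\sqrt m,&\beta=p/2.\end{cases}$$

*Proof.* We express the residual through a commutator. We expand it over coarser spaces when $\beta<p/2$, over finer spaces when $\beta>p/2$, and over both in the critical case.

*Step 1 (the commutator).* Let

$$\mathcal C_k=\mathcal K\mathcal P_k-\mathcal P_k\mathcal K=(\mathcal I-\mathcal P_k)\mathcal K-\mathcal K(\mathcal I-\mathcal P_k).$$

The first form defines $\mathcal C_k\psi$ pointwise. The second gives $\|\mathcal C_k\psi\|\le Dk^{-\beta}$ on $\mathcal V$. Since $\mathcal R=(\mathcal I-\mathcal P_n)\mathcal C_n$,

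$$Z(\mathcal R\psi)=Z(\mathcal C_n\psi)-(\mathbf G-\mathbf I)\,\mathbb E[\Phi_n\mathcal C_n\psi],\qquad\Pi\mathcal R=\Pi\mathcal C_n-\mathcal P_n\mathcal C_n.$$

On $\mathcal E$ we have (4), and also $\|\Pi g\|\le\sqrt2\|\Pi g\|_m\le\sqrt2\|g\|_m$. This yields two bounds:

$$\epsilon_{\rm samp}\le2\sup_{\mathcal V}|Z(\mathcal C_n\psi)|+4Dn^{-\beta}\sqrt{\kappa_n\ell/m},\tag{8}$$

$$\epsilon_{\rm samp}\le\sqrt2\sup_{\mathcal V}\|\mathcal C_n\psi\|_m+Dn^{-\beta}.\tag{9}$$

*Step 2 (two families of blocks).* We claim the following for every $k$.

- **(B1)** $(\mathcal C_{2k}-\mathcal C_k)\mathcal V$ is a $(4k,2Dk^{-\beta},b)$-block with $b\lesssim k^{p/2-\beta}$.
- **(B2)** $\mathcal C_k\mathcal V$ is a $(2k,Dk^{-\beta},b)$-block with $b\lesssim\sum_{j=0}^{\lceil\log_2k\rceil}2^{j(p/2-\beta)}$.

For (B1), write $(\mathcal C_{2k}-\mathcal C_k)\psi=u\circ f-u'$, where $u=(\mathcal P_{2k}-\mathcal P_k)\psi$ and $u'=(\mathcal P_{2k}-\mathcal P_k)\mathcal K\psi$. By nestedness, $u$ and $u'$ lie in $\mathcal H_{2k}$ and have norm at most $Ck^{-\beta}$. We can thus take $\xi=\sqrt2\,Ck^{-\beta}(\Phi_{2k}\circ f,\Phi_{2k})$.

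For (B2), let $k_j=\min\{2^j,k\}$ for $0\le j\le\lceil\log_2k\rceil$. Let $\Phi^{(j)}$ be an orthonormal basis of $\mathcal H_{k_j}\ominus\mathcal H_{k_{j-1}}$, with $\mathcal H_{k_{-1}}=\{0\}$. Then $|\Phi^{(j)}|^2\le c_02^{jp}$. For $g\in\{\psi,\mathcal K\psi\}$, the coefficient vector of $g$ in this basis has norm at most $a_j=MC2^{-(j-1)\beta}$. Put

$$w_j=a_j\sqrt{c_02^{jp}},\qquad W=\sum_jw_j,\qquad\zeta=\big(a_j\sqrt{W/w_j}\;\Phi^{(j)}\big)_j.$$

Then $|\zeta|^2\le\sum_jWw_j=W^2$, and $\mathcal P_kg=a^\top\zeta$ with $|a|^2\le\sum_jw_j/W=1$. The choice $\xi=\sqrt2(\zeta\circ f,\zeta)$ proves (B2) with $b=2W$.

*Step 3 (noncritical exponents).* Let $n_j=2^jn$ and $t_j=2\ell+6+3j$. Admissibility gives

$$2\sqrt{t_j/m}+\sqrt{\kappa_n}\,t_j/m\lesssim(1+j)\sqrt{\ell/m}.$$

If $\beta<p/2$, apply Lemma 2(b) to (B2) with $k=n$, $t=t_0$, and $v\lesssim n^{p/2-\beta}$. Except with probability $4ne^{-t_0/2}\le\delta$,

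$$\sup_{\mathcal V}|Z(\mathcal C_n\psi)|\lesssim n^{p/2-\beta}\sqrt{\ell/m}.\tag{10}$$

If $\beta>p/2$, use the identity

$$\mathcal C_n=\mathcal C_{n_J}-\sum_{j=0}^{J-1}(\mathcal C_{n_{j+1}}-\mathcal C_{n_j}).\tag{11}$$

Lemma 2(a) and (B2) give $\mathbb E\sup_{\mathcal V}|Z(\mathcal C_{n_J}\psi)|^2\le4\kappa_nD^2n_J^{1-2\beta}/m$. This is summable in $J$ because $2\beta>1$, so the supremum tends to zero almost surely.

For the differences, apply Lemma 2(b) to (B1) with $k=n_j$, $t=t_j$, and $v\lesssim n_j^{p/2-\beta}$. The total failure probability is at most $\sum_j8n_je^{-t_j/2}\le\delta$. Since $\sum_j(1+j)2^{j(p/2-\beta)}<\infty$, we again obtain (10). In both cases, (8) completes the proof.

*Step 4 (the critical exponent).* Let $\beta=p/2$ and $L=\lceil\log(m/\delta)\rceil$. Let $j_0\ge0$ be the least index with $n_{j_0}^p\ge m$. We use (11) with $J=j_0+L$, and write $N=n_J\le2^{L+1}m$.

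By Step 2, there is a constant $b$ such that the $j$-th difference ranges over a $(4N,bn_j^{-p/2},b)$-block and $\mathcal C_N\mathcal V$ is a $(4N,bN^{-p/2},bL)$-block. Fix $\Gamma\ge2e$ and apply Lemma 2(c) as follows.

| Term of (11) | $\lambda$ | Choice of $t$ |
|---|---|---|
| Difference with $j<j_0$ | $m/n_j^p$ | $2e\lambda+\Gamma L$ |
| Difference with $j=j_0+i$, $0\le i<L$ | at most $2^{-i}$ | $\Gamma L/(i+1)$ |
| $\mathcal C_N$ | at most $2^{-L}$ | $\Gamma$ |

In every row, $(e\lambda/t)^t\le2^{-\Gamma L}$. The total failure probability is therefore at most $4N(J+1)2^{-\Gamma L}$. This is at most $\delta$ for a large absolute constant $\Gamma$, because $j_0\le\log_2(2m)$ and $m/\delta\le e^L$. Summing the resulting bounds gives

$$\begin{aligned}\sup_{\mathcal V}\|\mathcal C_n\psi\|_m&\lesssim\sum_{j<j_0}\Big(n_j^{-\beta}+\sqrt{\frac Lm}\Big)+\sum_{i<L}\sqrt{\frac L{(i+1)m}}+\frac L{\sqrt m}\\&\lesssim n^{-\beta}+\frac{j_0^2+L}{\sqrt m}.\end{aligned}$$

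With $y=m/n^p$, we have $j_0\le1+\log_2^+y$ and $L\le1+\log^+y+p\ell$. Hence $j_0^2+L\lesssim\sqrt y+\ell$. Since $\sqrt{y/m}=n^{-\beta}$, the claim follows from (9). ∎

### E. Sharp Error Bound and the Resulting Scaling Laws

**Theorem 1 (Error Bound).** Let Assumptions 1–4 hold and let $m\ge12\kappa_n\ell$. Each of the following holds with probability at least $1-2\delta$.

(i) With no further assumption,

$$\epsilon(n,m)\le\underbrace{c_\beta D\,\delta^{-\theta/2}\,n^{-\theta\beta}\sqrt{\frac{\kappa_n}m}}_{\text{sampling}}+\underbrace{Dn^{-\beta}}_{\text{projection}}.$$

(ii) Under Assumption 5 with $\beta\ne p/2$, there is a constant $c\lesssim1$ such that

$$\epsilon(n,m)\le Dn^{-\beta}\Big(1+c\sqrt{\frac{n^p\ell}m}\Big).$$

(iii) Under Assumption 5 with $\beta=p/2$,

$$\epsilon(n,m)\lesssim n^{-\beta}+\frac\ell{\sqrt m}.$$

*Proof.* For (i), insert Proposition 1 into (2), with $\mathcal W_k=\mathcal H_k$ and $\rho=Dn^{-\beta}$. For (ii) and (iii), insert Proposition 2. ∎

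Part (i) depends polynomially on $1/\delta$. Up to a constant, it is at least as strong as (1) whenever $\delta\ge n^{-2\beta}$. For smaller $\delta$, one may use the smaller of the two bounds.

**Corollary 1 (Scaling Laws).** Let Assumptions 1–4 hold, let $\kappa_n\le c_0n^p$, and fix $\delta$. For large $m$, there is an admissible dimension $n^\star$ of the order below whose error has at most the stated order, with probability at least $1-2\delta$.

| Spaces | Regime | Dimension $n^\star$ | Error |
|---|---|---|---|
| General | $\theta\beta\le p/2$ | $m^{1/(p+\theta)}$ | $m^{-\beta/(p+\theta)}$ |
| General | $\theta\beta>p/2$ | $(m/\log m)^{1/p}$ | $(m/\log m)^{-\theta\beta/p}(\log m)^{-1/2}$ |
| Nested | $\beta\ne p/2$ | $(m/\log m)^{1/p}$ | $(m/\log m)^{-\beta/p}$ |
| Nested | $\beta=p/2$ | $(m/\log m)^{1/p}$ | $m^{-1/2}\log m$ |

If $\kappa_n\asymp n^p$, these choices minimize the bounds of Theorem 1 over admissible $n$, up to constants.

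*Proof.* Every $n$ with $n^p\le c'm/\log m$ is admissible when $c'$ is small. Conversely, if $\kappa_n\asymp n^p$, admissibility forces $n^p=O(m/\log m)$.

Bound (i) has order at most $n^{-\beta}+n^{p/2-\theta\beta}m^{-1/2}$. If $\theta\beta\le p/2$, the second term is nondecreasing in $n$. It equals the first at $n^{p+\theta}=m$, because $2\beta(1-\theta)=\theta$. If $\theta\beta>p/2$, both terms decrease, and the largest admissible order is best.

Bound (ii) has order $n^{-\beta}$ throughout the range $n^p=O(m/\log m)$. Bound (iii) has order $m^{-1/2}\log m$ at $n^\star$. It is never of smaller order, because either $n^{-\beta}\ge m^{-1/4}$ or $\log n\ge(\log m)/(2p)$. ∎

**Example 1 (Fourier dictionaries).** Let $f$ be a measure-preserving $C^q$ diffeomorphism of $\mathbb T^d$, and let $\mathcal V$ be bounded in the Sobolev space $H^q$. Order the real trigonometric basis by increasing frequency. The spaces are nested, $\kappa_n\le2n$, and $\beta=q/d$ as verified in [1]. For $2q\ne d$, the rate $(m/\log m)^{-q/(d+2q)}$ of [1] improves to $(m/\log m)^{-q/d}$.

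This includes $q<d/2$, the relevant regime for high-dimensional states of limited smoothness. There a Sobolev ball cannot be recovered uniformly from point values, since it contains functions of norm bounded below that vanish on any given finite set. EDMD avoids this obstruction because it evaluates $\mathcal K\mathcal P_n\psi$ rather than $\mathcal K\psi$.

## IV. Lower Bounds: Can the Scaling Laws Be Improved?

### A. Sharpness for EDMD

A *sign* is a uniform $\{\pm1\}$-valued coordinate of the state. Distinct coordinates are independent in all constructions below. The next lemma shows how the samples in one small cell can distort the fit.

**Lemma 3 (Error from One Cell).** Suppose $\mathbf 1_A\in\mathcal H_n$ and $\mu(A)>0$.

(a) On $\mathcal E$, whenever $\psi\in\mathcal V\cap\mathcal H_n$ and $\mathcal K\psi-r\in\mathcal H_n$,

$$\epsilon(n,m)+\|r\|\ge\frac2{3m\sqrt{\mu(A)}}\Big|\sum_{i:s_i\in A}r(s_i)\Big|.$$

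(b) Let $\eta$ be a vector of $k$ signs, independent of $\mathbf 1_A$. On $\mathcal E$, outside an event of probability at most $8/k$,

$$\Big|\sum_{i:s_i\in A}\eta(s_i)\Big|\ge\tfrac12\sqrt{km\,\mu(A)}.$$

*Proof.* Let $h=\mathbf 1_A/\sqrt{\mu(A)}$. The error on $\psi$ is $\Pi r-r$, so $\|\Pi r\|\le\epsilon(n,m)+\|r\|$. On $\mathcal E$, $|\langle h,r\rangle_m|=|\langle h,\Pi r\rangle_m|\le\frac32\|\Pi r\|$. This proves (a).

Given the number $T$ of samples in $A$, the squared norm in (b) has mean $kT$ and variance $2kT(T-1)$. By Chebyshev's inequality, it is below $kT/2$ with probability at most $8/k$. On $\mathcal E$, $T=m\mu(A)\|h\|_m^2\ge m\mu(A)/2$. ∎

**Theorem 2 (Matching Examples).** Fix $p\ge1$.

(i) For every $\beta>0$, there are a system, a class, and spaces satisfying Assumptions 1–4 with $\kappa_n\asymp n^p$, for which

$$\epsilon(n,m)\gtrsim n^{-\beta}+n^{-\theta\beta}\sqrt{\kappa_n/m}.$$

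(ii) For $\beta=p/2$, there are a system, a class, and spaces satisfying Assumptions 1–5 with $\kappa_n\asymp n^p$, for which

$$\epsilon(n,m)\gtrsim n^{-\beta}+(\log n)/\sqrt m.$$

Each bound holds for every admissible pair with probability at least $1-\delta-o(1)$ as $n\to\infty$, uniformly in $m$. The constants depend only on $p$ and $\beta$. The part $\epsilon(n,m)\gtrsim n^{-\beta}$ holds for all $n$ whenever EDMD is defined.

*Proof of (i).* *Step 1 (construction).* The state is $(y,\alpha,\alpha',\eta)$, where $y$ is uniform on $[0,1]$ and $\alpha,\alpha',\eta$ are infinite sequences of signs. The map $f$ exchanges $\alpha$ and $\alpha'$, so $M=1$. Let $\mathcal V$ consist of the finite sums $\psi=\sum_{j\ge1}a_j\alpha_j$ with $\sum_jj^{2\beta}a_j^2\le1$.

Put $k=\lceil n^\theta\rceil$, $q=\lfloor(n-1)/2\rfloor$, $A=\{y\le n^{-p}\}$, and $h=n^{p/2}\mathbf 1_A$. For large $n$ we have $2k\le q$, and we let $\mathcal H_n$ be spanned by

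$$h,\qquad\alpha_j\ \ (j\le n-1-q),\qquad\alpha'_j-\mathbf 1_{\{k<j\le2k\}}k^{-1/2}h\eta_j\ \ (j\le q).$$

For the finitely many other $n$, use $\alpha_1,\dots,\alpha_n$.

*Step 2 (assumptions).* The displayed functions are orthogonal and have norm at least one. Summing their squares gives $n^p\le\kappa_n\le3n^p+2n$. For $\psi\in\mathcal V$,

$$\operatorname{dist}(\psi,\mathcal H_n)\le(n/2)^{-\beta},\qquad\operatorname{dist}(\mathcal K\psi,\mathcal H_n)\le(n/2)^{-\beta}+k^{-1/2-\beta}.$$

Since $k^{-1/2-\beta}\le n^{-\beta}$, Assumption 4 holds.

*Step 3 (error).* For $\psi=n^{-\beta}\alpha_n$ we have $\mathcal K\psi\perp\mathcal H_n$. Hence $\epsilon(n,m)\ge n^{-\beta}$.

For a unit vector $u=(u_j)_{k<j\le2k}$, let

$$\psi=(2k)^{-\beta}\sum_ju_j\alpha_j,\qquad r=(2k)^{-\beta}k^{-1/2}h\sum_ju_j\eta_j.$$

Then $\psi\in\mathcal V\cap\mathcal H_n$, $\mathcal K\psi-r\in\mathcal H_n$, and $\|r\|\le n^{-\beta}$. Choose $u$ in the direction of $\sum_{s_i\in A}(\eta_j(s_i))_{k<j\le2k}$. By Lemma 3, with probability at least $1-\delta-8/k$,

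$$2\epsilon(n,m)\ge\epsilon(n,m)+\|r\|\ge\tfrac13(2k)^{-\beta}\sqrt{n^p/m}.$$

Since $k\asymp n^\theta$, this proves (i). ∎

*Proof of (ii).* *Step 1 (construction).* Let $\tau=1+1/(4p)$ and $\Lambda=\{\lceil3\tau^i\rceil:i\ge0\}$. The state is $(y,\eta_1,\eta_2,\dots)$, where $\eta_j$ is a vector of $2^j$ signs. For each $l\in\Lambda$, the coordinate $y$ takes each of the values $l$ and $-l$ with probability $2^{-pl}$. It equals $0$ with the remaining probability, which is at least $1/2$. The map $f$ replaces $y$ by $|y|$, so $M=\sqrt2$. Put

$$A_l=\{y=-l\},\qquad w_j=2^{-j\beta}\mathbf 1_{\{y=0\}}+2^{-j/2}\mathbf 1_{\{y\ge j\}}.$$

Then $w_j^2\le2^{-j}$ and $\frac12\,2^{-jp}\le\mathbb Ew_j^2\le2\cdot2^{-jp}$. Let $\mathcal V$ consist of the finite sums $\psi=\sum_jw_ju_j^\top\eta_j$ with $|u_j|\le\frac12$. These have norm at most one, and

$$\mathcal K\psi=\psi+\sum_{l\in\Lambda}\sum_{j\le l}2^{-j/2}\mathbf 1_{A_l}u_j^\top\eta_j.\tag{12}$$

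Level $q\ge1$ of the dictionary contains:

- the entries of $w_q\eta_q$;
- the function $\mathbf 1_{A_q}$, if $q\in\Lambda$;
- the entries of $\mathbf 1_{A_l}\eta_j$ for all $l\in\Lambda$ and $1\le j\le l$ with $l+\lceil j/p\rceil=q$.

All these functions are mutually orthogonal. List them level by level, and let $\mathcal H_n$ be spanned by the first $n$.

*Step 2 (assumptions).* In the third group, $j<q$ and $j$ determines $l$. Level $q$ therefore has between $2^q$ and $2^{q+1}$ elements.

After normalization, the sum of their squares is at most $2\cdot2^{pq}$ on $\{y\ge0\}$ and at least $2^{pq}/2$ on $\{y\ge q\}$. On $A_l$, it is at most $2^{pl}\sum_{0\le j\le p(q-l)}2^j\le2\cdot2^{pq}$. Thus $\kappa_n\asymp n^p$.

The level-$q$ component of $\psi$ has squared norm at most $2^{-pq}$. A term $(l,j)$ of (12) at level $q$ has $l\in[q/2,q]$ and $p(q-l-1)<j\le p(q-l)$. Because $\Lambda$ grows geometrically, there are $O_p(1)$ such terms. Each has squared norm at most $2^{-j-pl}\le2^p2^{-pq}$. Summing over the omitted levels proves Assumption 4 with $\beta=p/2$.

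*Step 3 (error).* Now let $q\ge0$ be the number of complete levels in $\mathcal H_n$, so that $2^q\asymp n$. Let $\psi$ be one entry of $\frac12w_{q+2}\eta_{q+2}$. Then

$$\epsilon(n,m)\ge\operatorname{dist}(\mathcal K\psi,\mathcal H_n)\ge\|\psi\|\gtrsim n^{-\beta}.$$

Suppose $q\ge4p$, and let $l$ be the largest element of $\Lambda$ with $l\le q$. Then $\mathbf 1_{A_l}\in\mathcal H_n$ and $l>q/\tau\ge q-q/(4p)$. Let $\mathcal J=\{j:q/2<j\le3q/4\}$. For $j\in\mathcal J$, we have $j\le l$ and $l+j/p>q+1$. The entries of $\mathbf 1_{A_l}\eta_j$ are therefore orthogonal to $\mathcal H_n$.

Take $u_j=0$ outside $\mathcal J$, so that $\psi\in\mathcal H_n$, and let $r=\mathcal R\psi$. Then $\|r\|\lesssim n^{-\beta}$, and (12) gives

$$r=\sum_{j\in\mathcal J}2^{-j/2}u_j^\top\eta_j\quad\text{on }A_l.$$

For $j\in\mathcal J$, choose $u_j$ of length $\frac12$ in the direction of $\sum_{s_i\in A_l}\eta_j(s_i)$. By Lemma 3, with probability at least $1-\delta-8\sum_{j\in\mathcal J}2^{-j}$,

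$$\epsilon(n,m)+\|r\|\ge\frac{|\mathcal J|}{6\sqrt m}.$$

Since $|\mathcal J|\asymp\log n$ and $\|r\|\lesssim\epsilon(n,m)$, this proves (ii). ∎

Parts (i) and (iii) of Theorem 1 are thus sharp at fixed confidence. In particular, no admissible dimension improves rows 1, 2, or 4 of Corollary 1. Theorem 2(i) also shows that nestedness cannot simply be dropped from Theorem 1(ii).

### B. Optimality over All Estimators

The remaining rate cannot be improved by changing the estimator. The proof uses the coupon-collector effect, which is standard for random sampling [12] and appears in [1] for the invertibility of $\mathbf G$.

**Theorem 3 (Minimax Lower Bound).** Fix $p\ge1$ and $\beta>0$. There are $(\mathcal S,\mu)$, $\mathcal V$, $(\mathcal H_n)$, and a family $\mathcal F$ of measure-preserving maps satisfying Assumptions 1–5 with $M=1$, $C=2^\beta$, and $c_0=2$, such that for some $c>0$,

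$$\lim_{m\to\infty}\ \inf_{\widehat{\mathcal K}}\ \sup_{f\in\mathcal F}\ \mathbb P\Big(\sup_{\psi\in\mathcal V}\|\widehat{\mathcal K}\psi-\mathcal K\psi\|\ge c\Big(\frac{\log m}m\Big)^{\beta/p}\Big)=1.$$

The infimum runs over all estimators $\widehat{\mathcal K}:\mathcal V\to\mathcal H$ based on $m$ pairs, linear or not.

*Proof.* *Step 1 (construction).* The state is $(y,\alpha_0,\alpha_1,\dots)$, with $y$ uniform on $[0,1]$ and signs $\alpha_j$. For $j\ge0$ and $1\le i\le2^j$, put

$$A_{j,i}=\{(i-1)2^{-jp}\le y<i2^{-jp}\},\qquad h_{j,i}=2^{jp/2}\mathbf 1_{A_{j,i}}\alpha_j.$$

These functions are orthonormal. Order them by increasing $j$ and let $\mathcal H_n$ be spanned by the first $n$. Then $\kappa_n\le\sum_{2^j\le n}2^{jp}\le2n^p$. Let $\mathcal V=\{2^{-j\beta}h_{j,i}\}_{j,i}$.

For an array $\omega_{j,i}\in\{\pm1\}$, let $f_\omega$ multiply $\alpha_j$ by $\omega_{j,i}$ on $A_{j,i}$, for all $j$ and $i$. This map preserves $\mu$, and $\mathcal Kh_{j,i}=\omega_{j,i}h_{j,i}$. If $h_{j,i}\notin\mathcal H_n$, then $n<2^{j+1}$. Hence Assumption 4 holds with $C=2^\beta$.

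*Step 2 (unvisited cells).* Let $j$ be the least index with $2^{jp}\ge4pm/\log m$, and put $\pi=2^{-jp}$. Let $U$ count the cells $A_{j,i}$ that contain no sample. For large $m$,

$$\mathbb EU=2^j(1-\pi)^m\ge2^je^{-2m\pi}\ge(m/\log m)^{1/p}\,m^{-1/(2p)}\to\infty.$$

Since $(1-2\pi)^m\le(1-\pi)^{2m}$, we have $\operatorname{Var}U\le\mathbb EU$. Thus $U\to\infty$ in probability.

*Step 3 (unknown signs).* Draw $\omega$ uniformly at random. Given the data, the values $\omega_{j,i}$ on the unvisited cells remain independent and uniform. For each such cell, the two possible values of $\mathcal K(2^{-j\beta}h_{j,i})$ are $2\cdot2^{-j\beta}$ apart. Any estimator therefore has error below $2^{-j\beta}$ with probability at most $\mathbb E2^{-U}\to0$. The supremum over $\omega$ is at least the average, and $2^{-j\beta}\asymp(\log m/m)^{\beta/p}$. ∎

## V. Conclusion

We determined the worst-case order of the EDMD error over a class of observables, in the stable sampling range of [1]. Under the assumptions of that paper, the sample size sufficient for error $O(n^{-\beta})$ falls from $n^{p+2\beta}\log n$ to $n^{p+2\beta/(1+2\beta)}$, and this order is necessary in the worst case. Nested dictionaries need only $n^p\log n$ samples, or $n^p\log^2n$ at the critical exponent. Away from that exponent, the resulting rate is minimax optimal.

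Our lower bounds for general dictionaries and for the critical exponent concern EDMD, and we do not know whether another estimator does better in those two cases. Dependent trajectory data and encoders trained on the regression samples also lie outside this analysis.

## References

[1] A. Abuduweili, Y. Pang, F. Li, and C. Liu, "Scaling law of neural Koopman operators," arXiv:2602.19943, 2026.

[2] M. O. Williams, I. G. Kevrekidis, and C. W. Rowley, "A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition," *J. Nonlinear Sci.*, vol. 25, pp. 1307–1346, 2015.

[3] M. Korda and I. Mezić, "On convergence of extended dynamic mode decomposition to the Koopman operator," *J. Nonlinear Sci.*, vol. 28, pp. 687–710, 2018.

[4] F. Nüske, S. Peitz, F. Philipp, M. Schaller, and K. Worthmann, "Finite-data error bounds for Koopman-based prediction and control," *J. Nonlinear Sci.*, vol. 33, 2023.

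[5] F. M. Philipp, M. Schaller, S. Boshoff, S. Peitz, F. Nüske, and K. Worthmann, "Variance representations and convergence rates for data-driven approximations of Koopman operators," *Physica D*, vol. 492, 135223, 2026.

[6] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, pp. 819–834, 2013.

[7] D. Fassler, R. Morris, J. Bramburger, and S. Brugiapaglia, "Finite-data error bounds for approximating the Koopman operator: Sampling measures, super-polynomial convergence and regularization," arXiv:2609.31817, 2026.

[8] D. Krieg and M. Ullrich, "Function values are enough for $L_2$-approximation: Part II," *J. Complexity*, vol. 66, 101569, 2021.

[9] A. Hinrichs, E. Novak, and J. Vybíral, "Linear information versus function evaluations for $L_2$-approximation," *J. Approx. Theory*, vol. 153, pp. 97–107, 2008.

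[10] D. Hsu, S. M. Kakade, and T. Zhang, "Tail inequalities for sums of random matrices that depend on the intrinsic dimension," *Electron. Commun. Probab.*, vol. 17, 2012. Theorem numbering follows arXiv:1104.1672.

[11] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, pp. 389–434, 2012.

[12] A. Hinrichs, D. Krieg, E. Novak, J. Prochno, and M. Ullrich, "On the power of random information," in *Multivariate Algorithms and Information-Based Complexity*. De Gruyter, 2020, pp. 43–64.
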